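# The Exact Bias Floor and an $N^{-4/9}$ Minimax Rate for Performative Prediction with Nonconvex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely stationary performative stability can be approached with $N$ samples when the loss is smooth but non-convex. Li and Wai (2024) proved that SGD with greedy deployment (SGD-GD) reduces the squared stationarity measure at rate $N^{-1/2}$, up to a bias of order $\sigma_0\rho+\rho^2$. Here $\sigma_0^2$ is the gradient variance, and $\rho$ is the sensitivity of the distribution times the Lipschitz constant of the loss in the data. We show that the optimal bias is exactly $\rho^2$, and that it cannot be approached at rate $N^{-1/2}$. Under Euclidean Wasserstein-1 sensitivity, with smoothness $L$ and a large enough initial gap $\Delta$, the dimension-free minimax value for large $N$ is
$$\rho^2+\Theta\big(\rho^{2/9}(L\Delta\sigma_0^2/N)^{4/9}\big).$$
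The lower bound covers all randomized algorithms that access samples through loss values and gradients, even with $\exp(N^{1/10})$ evaluations on stored samples. The upper bound is attained by SGD-GD followed by one denoising step, and it also holds for bounded losses under total variation sensitivity. As an extension, we show that the rate $N^{-1/2}$ returns when the mean field is Lipschitz.

## 1 Introduction

A lender who publishes a scoring rule changes the applications that it receives, so the data used for retraining depend on the rule in force. Performative prediction [Perdomo et al., 2020] describes such feedback through a distribution $\mathcal D(\theta)$ that depends on the deployed model $\theta\in\mathbb R^d$. For a loss $\ell$, define
$$J(x;\theta)=\mathbb E_{Z\sim\mathcal D(\theta)}[\ell(x;Z)],\qquad V(\theta)=J(\theta;\theta),\qquad F(\theta)=\nabla_xJ(x;\theta)\big|_{x=\theta}.$$
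A learner who deploys every update runs SGD with greedy deployment (SGD-GD) [Mendler-Dünner et al., 2020]:
$$\theta_{t+1}=\theta_t-\gamma g_t,\qquad g_t=\nabla\ell(\theta_t;Z_{t+1}),\quad Z_{t+1}\sim\mathcal D(\theta_t).\tag{1}$$
The mean field of this recursion is $F$, which need not be a gradient.

For non-convex losses, Li and Wai [2024] proposed $\|F(\theta)\|^2$ as the measure of stability. Their assumptions make $J(x;\cdot)$ Lipschitz, with a constant $\rho$ proportional to the sensitivity $\epsilon$ of $\mathcal D$. They proved that after $N$ steps a random iterate of (1) satisfies
$$\mathbb E\|F\|^2\le O(N^{-1/2})+4\sigma_0\rho+4(1+\sigma_1^2)\rho^2,$$
where $\sigma_0,\sigma_1$ are noise parameters. For lazy deployment with long epochs, their bias bound tends to $16\rho^2$.

This paper asks for the smallest possible bias and the fastest possible approach to it. A notable feature of the assumptions of Li and Wai is that deployment has a Lipschitz effect on loss *values*, while no such condition is placed on loss *gradients*. We show that this feature changes the exponent of the optimal rate from $1/2$ to $4/9$.

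| Work | Additional conditions | Bias | Excess over the bias |
|---|---|---|---|
| Li and Wai [2024], greedy | none | $4\sigma_0\rho+4(1+\sigma_1^2)\rho^2$ | $O(N^{-1/2})$ |
| Li and Wai [2024], lazy | bounded gradients | $16\rho^2$ in the limit | $O(T^{-1/2})$, $T$ deployments |
| Xie et al. [2026] | finite population, $\nabla\ell$ Lipschitz in $z$ | $O(\epsilon^2+\epsilon^4)$ | $O(T^{-1})$, $T$ iterations |
| **Theorems 1, 2** | none | $\rho^2$ | $\Theta(N^{-4/9})$ |
| **Theorem 3** | $F$ Lipschitz | $\rho^2$ | $\Theta(N^{-1/2})$ |

**Table 1.** Guarantees on $\mathbb E\|F\|^2$. Our lower bounds concern the Wasserstein class and the algorithms of Definition 2, in high dimension and for the parameter ranges stated in the theorems.

**Related Works.** The closest work is Li and Wai [2024], whose assumptions and solution concept we adopt. Xie et al. [2026] removed the variance from the bias by variance reduction, for finite populations and jointly smooth losses. Both papers give upper bounds.

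Existing lower bounds for performative stability address other questions. Khorsandi et al. [2025] bound the linear rates of retraining schemes under strong convexity. Anagnostides et al. [2026] prove PPAD-hardness and exponential query bounds beyond the contraction threshold. Farina and Perdomo [2026] count the deployments needed for stable mixtures of models.

Without performativity, SGD achieves the rate $N^{-1/2}$ [Ghadimi and Lan, 2013], which is optimal for bounded-variance oracles [Arjevani et al., 2023]. For a fixed smooth objective with biased gradients, Ajalloeian and Stich [2020] and Shyam and Bullins [2026] give upper and lower bounds for reaching a constant multiple of the bias. Our question is finer, since it fixes that multiple at one. In addition, $V$ may be nonsmooth here, and the quantity to be made small is $F$.

**Our Contributions.**

- We prove a lower bound of $\rho^2+\Omega(N^{-4/9})$ under Wasserstein-1 sensitivity, for a large enough initial gap and in a dimension depending on $N$. It allows arbitrary deployments and up to $\exp(N^{1/10})$ value and gradient evaluations on stored samples. It therefore covers greedy and lazy deployment, momentum and variance reduction.
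- We match this bound, including its dependence on $L,\Delta,\sigma_0,\rho$, by denoising one iterate of SGD-GD. The analysis uses a descent inequality which shows that $F$ is more regular along paths where $V$ decreases slowly.
- When $F$ is $L_F$-Lipschitz, with $L_F$ fixed and large enough, we show that the minimax excess is $\Theta\big(\sqrt{L_F\Delta\sigma_0^2/N}\big)$ for large $N$.

§2 states the assumptions and the algorithmic model. §3 presents the two main bounds, and §4 treats Lipschitz mean fields. The appendices contain the remaining proofs.

**Notations.** Vector norms are Euclidean and matrix norms are operator norms. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive universal constants that may change between occurrences. In the proofs, $\lesssim$ and $O(\cdot)$ hide only universal constants.

## 2 Stationary Condition and Minimax Risk

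**Definition 1** [Li and Wai, 2024]. A model $\theta$ is a $\delta$-stationary performative stable ($\delta$-SPS) solution if $\|F(\theta)\|^2\le\delta$.

We fix $\theta_0=0$ and use two basic assumptions.

**A1.** For every $z$ in the sample space $\mathsf Z$, the function $\ell(\cdot;z)$ is $L$-smooth and bounded below by $\ell^\star$. Moreover, $V(\theta_0)-\ell^\star\le\Delta$.

**A2.** For all $x,\theta$ and $Z\sim\mathcal D(\theta)$, the vector $\nabla\ell(x;Z)$ has mean $\nabla_xJ(x;\theta)$ and variance at most $\sigma_0^2+\sigma_1^2\|\nabla_xJ(x;\theta)\|^2$.

The distribution shift satisfies one of two conditions, for all $\theta,\theta',x$.

**W (Wasserstein-1 sensitivity).** $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$, and $\ell(x;\cdot)$ is $L_0$-Lipschitz. In this case set $\rho=L_0\epsilon$.

**C (total variation sensitivity).** $\delta_{TV}(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$, and $|\ell|\le\ell_{\max}$. In this case set $\rho=2\ell_{\max}\epsilon$.

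Both parts of W use the Euclidean metric on $\mathsf Z$. Li and Wai write the transport cost in the $\ell_1$ norm, which gives a subclass. Our upper bounds apply to that subclass, while our lower bounds are for the Euclidean version.

Either condition implies [Li and Wai, 2024, Lemmas 2 and 3]
$$|J(x;\theta)-J(x;\theta')|\le\rho\|\theta-\theta'\|.\tag{2}$$

**Definition 2.** An *$N$-sample algorithm* is a randomized procedure that interleaves two operations adaptively and then outputs a model $\hat\theta$.

1. At most $N$ times, it deploys any $\theta$ and stores a fresh sample $Z\sim\mathcal D(\theta)$.
2. At most $\exp(N^{1/10})$ times, it chooses any $x$ and any stored sample $Z$, and observes $\ell(x;Z)$ and $\nabla\ell(x;Z)$.

The algorithm knows the dimension and the constants in the assumptions. Its only other information about the instance comes from operation 2.

Let $\mathcal C$ be the class of instances, of any finite dimension, that satisfy A1, A2 and W with given $L,\Delta,\sigma_0,\rho>0$ and $\sigma_1=0$. The minimax risk is
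$$\mathsf R_N=\inf_{N\text{-sample algorithms}}\ \sup_{\mathcal C}\ \mathbb E\|F(\hat\theta)\|^2 .$$

## 3 Main Results

We begin with a descent inequality that motivates both the algorithm and the hard instance. Measuring $\theta$ in units of $\rho/L$ and $\ell-\ell^\star$ in units of $\rho^2/L$ gives the normalization $L=\rho=1$, $\ell^\star=0$.

**Lemma 1.** Assume A1 and (2) with $L=\rho=1$. For any $\theta$, $\theta'=\theta+h$ and $r>0$,
$$\|F(\theta')-F(\theta)\|\le\|h\|+2\sqrt{\|h\|},\tag{3}$$
$$V(\theta')+\tfrac18\|F(\theta')-F(\theta)\|^2\le V(\theta)+\frac r2\big(1-\|F(\theta)\|^2\big)+\frac{\|h+rF(\theta)\|^2}{2r}+\|h\|^2.\tag{4}$$

*Proof.* The function $\psi(x)=\|h\|+J(x;\theta)-J(x;\theta')$ is 2-smooth and takes values in $[0,2\|h\|]$. The classical gradient bound for nonnegative smooth functions, applied to $\psi$ and to $2\|h\|-\psi$, gives $\|\nabla\psi\|^2\le4\min\{\psi,\|h\|\}$. Smoothness of $J(\cdot;\theta)$ gives $\|F(\theta')-F(\theta)\|\le\|\nabla\psi(\theta')\|+\|h\|$. This proves (3), and also
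$$\tfrac18\|F(\theta')-F(\theta)\|^2\le\psi(\theta')+\tfrac14\|h\|^2\le V(\theta)-V(\theta')+\langle F(\theta),h\rangle+\|h\|+\tfrac34\|h\|^2 .$$
Now use $\|h\|\le r/2+\|h\|^2/(2r)$ and complete the square. ∎

Inequality (3) gives only Hölder continuity of order $1/2$. Inequality (4) adds that, along a step close to $-rF(\theta)$, a large change in $F$ forces a decrease in $V$. The total decrease is at most $\Delta$, so such changes are rare.

### 3.1 Convergence of Denoised SGD-GD

A single stochastic step is far from $-\gamma F(\theta_t)$ on the scale of (4). We therefore replace the iterates by a nearby sequence with more accurate increments. Given integers $T,n$, the scheme is as follows.

1. Run (1) for $T$ steps, and draw $\mathsf T$ uniformly from $\{0,\dots,T-1\}$.
2. For each $t\ge0$ with $\mathsf T-n\le t<\mathsf T$, redeploy $\theta_t$. Let $\hat g_t$ be the average of $n$ fresh stochastic gradients at $\theta_t$.
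3. Output $\bar\theta_{\mathsf T}$, where terms with negative index are zero in
$$\bar\theta_t=\theta_t+\gamma\sum_{i=1}^n\Big(1-\frac{i-1}n\Big)(g_{t-i}-\hat g_{t-i}).\tag{5}$$

The correction removes the recent noise with linearly decreasing weights. The scheme uses at most $T+n^2$ samples and evaluates each of them once.

> **Theorem 1.** Assume A1, A2, and either W or C. Let $\rho>0$ and $\sigma^2=\sigma_0^2+\sigma_1^2\rho^2>0$. Set
> $$\tau=\Big(\frac{8L\Delta\sigma^2}{\rho^4N}\Big)^{1/9},\quad n=\Big\lceil\frac{\sigma^2}{\rho^2\tau^4}\Big\rceil,\quad\gamma=\frac\tau{Ln},\quad T=\Big\lceil\frac{L\Delta n}{\rho^2\tau^5}\Big\rceil .$$
> If $\tau\le c\min\{1,\sigma^2/\rho^2,L\Delta/\sigma^2\}$, then $T+n^2\le N$ and
> $$\mathbb E\|F(\bar\theta_{\mathsf T})\|^2\le\rho^2+C\rho^{2/9}\Big(\frac{L\Delta\sigma^2}N\Big)^{4/9}.$$

The proof is in Appendix A. Informally, in normalized units, the correction (5) has size $\tau^3$. By (3) alone it could change $F$ by $\tau^{3/2}$. Applying (4) over a time $r=\tau^2$ improves this to $\tau^2$ on average, and the excess is the square of that error.

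### 3.2 A Matching Lower Bound

> **Theorem 2.** Let $L,\Delta,\sigma_0,\rho>0$ satisfy $L\Delta\ge C(\rho^2+\sigma_0^2)$. For every sufficiently large $N$ there is a dimension $d$ with the following property. For every $N$-sample algorithm, some $d$-dimensional instance in $\mathcal C$ satisfies
> $$\mathbb E\|F(\hat\theta)\|^2\ge\rho^2+c\,\rho^{2/9}\Big(\frac{L\Delta\sigma_0^2}N\Big)^{4/9}.$$

The proof is in Appendix B. We outline it in normalized units, with $\tau^9\asymp\Delta\sigma_0^2/N$.

The model consists of a clock, one noisy input block and many storage blocks. The flow of $-F$ advances the clock at nearly unit speed. During the $j$th interval of length $\tau$, a hidden unit vector $u_j$ enters the input block as a drift of size $\tau^2$. The flow copies it to the $j$th storage block.

Each correctly stored vector lowers a potential by order $\tau^5$. Advancing the clock without storing the vectors raises the potential. The norm of $F$ exceeds $\rho$ by order $\tau^4$ until the potential is exhausted, so the learner must recover order $\Delta/\tau^5$ vectors. Each costs order $\sigma_0^2/\tau^4$ samples, for a total of $\Delta\sigma_0^2/\tau^9$. The main difficulty is to realize this flow by a smooth loss while controlling the constant in (2) to within $\tau^4$.

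**Corollary 1.** Under the parameter condition of Theorem 2, there is $N_0$ such that for all $N\ge N_0$,
$$\mathsf R_N=\rho^2+\Theta\big(\rho^{2/9}(L\Delta\sigma_0^2/N)^{4/9}\big).$$
Moreover, as $\eta\downarrow0$, the least $A$ for which
$$\mathsf R_N\le(1+\eta)\rho^2+A\sqrt{L\Delta\sigma_0^2/N}\qquad\text{for all }N\ge N_0$$
is $\Theta(\eta^{-1/8})$.

*Proof.* The first claim combines Theorems 1 and 2. It says that $\mathsf R_N/\rho^2-1=\Theta(x^{4/9})$ with $x=L\Delta\sigma_0^2/(\rho^4N)$. The second claim asks when this is at most $\eta+Ax^{1/2}$. Young's inequality applied to $x^{4/9}=\eta^{1/9}(\eta^{-1/8}x^{1/2})^{8/9}$ shows that $A=C\eta^{-1/8}$ suffices. Choosing $N$ so that $x^{4/9}$ is a large constant multiple of $\eta$ shows that $A\ge c\eta^{-1/8}$ is necessary. ∎

Thus the bias in a guarantee of the form proved by Li and Wai can be lowered to any level above $\rho^2$, but the coefficient of $N^{-1/2}$ must then diverge.

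## 4 Extension: Lipschitz Mean Field

Several common conditions make $F$ Lipschitz. Under W, if $\nabla\ell(x;\cdot)$ is $L_z$-Lipschitz, then $F$ is $(L+L_z\epsilon)$-Lipschitz. Under C, if $\|\nabla\ell\|\le G_0$, then $F$ is $(L+2G_0\epsilon)$-Lipschitz. The same algorithm and hard instance settle this case, with $\tau$ held fixed.

> **Theorem 3.** Let $L\Delta\ge C(\rho^2+\sigma_0^2)$ and $L_F\ge CL(1+\rho^2/\sigma_0^2)$. For all sufficiently large $N$, the minimax risk over the instances in $\mathcal C$ whose mean field is $L_F$-Lipschitz equals
> $$\rho^2+\Theta\Big(\sqrt{L_F\Delta\sigma_0^2/N}\Big).$$
> The upper bound is attained by (5), and it also holds with C in place of W.

The proof is in Appendix C. The hard instances of Theorem 2 have $L_F$ of order at most $N^{1/9}$, which is the order at which the two rates meet.

## 5 Conclusions

For smooth non-convex performative prediction under Wasserstein-1 sensitivity, the dimension-free minimax bias is $(L_0\epsilon)^2$, and the optimal excess decays as $N^{-4/9}$ in the regime of Theorem 2. Denoised SGD-GD attains this rate. Our lower bound uses a dimension that grows with $N$, and a learner who sees samples only through losses and gradients. We leave open the optimal rate in fixed dimension, and whether Theorem 1 is also tight under total variation sensitivity.

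## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. ICML workshop, 2020.
- I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
- Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020. arXiv:1710.11606.
- G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- P. Khorsandi, R. Gupta, M. Mofakhami, S. Lacoste-Julien and G. Gidel. Tight lower bounds and improved convergence in performative prediction. NeurIPS, 2025.
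- Q. Li and H.-T. Wai. Stochastic optimization schemes for performative prediction with nonconvex loss. NeurIPS, 2024. arXiv:2405.17922.
- H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.
- C. Mendler-Dünner, J. C. Perdomo, T. Zrnic and M. Hardt. Stochastic optimization for performative prediction. NeurIPS, 2020.
- J. C. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt. Performative prediction. ICML, 2020.
- M. Raginsky and A. Rakhlin. Information-based complexity, feedback and dynamics in convex programming. *IEEE Transactions on Information Theory*, 2011.
- A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.
- T. Xie, D. Zhu, J. Liu, M. M. Khalili and X. Zhang. SPRINT-SVRG: Stochastic performative prediction with variance reduction. *TMLR*, 2026. arXiv:2509.17304.

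## Appendix A. Proof of Theorem 1

Studying a corrected sequence alongside SGD is in the spirit of perturbed iterate analysis [Mania et al., 2017]. Here the corrected point is also the output.

Normalize so that $L=\rho=1$ and $\ell^\star=0$. Then $V\ge0$ and $\sigma^2=\sigma_0^2+\sigma_1^2$. For later use we allow two parameters,
$$\tau\le c\min\{1,\sigma^2,\Delta/\sigma^2\},\qquad0<\omega\le\tau^2,$$
and set $n=\lceil\sigma^2/\omega^2\rceil$, $\gamma=\tau/n$ and $T=\lceil\Delta n/(\tau\omega^2)\rceil$. Theorem 1 is the case $\omega=\tau^2$. These choices give $\tau^2\le\Delta$, $T\ge n\ge\tau^{-3}$, and
$$\frac\sigma{\sqrt n}\le\omega,\qquad\gamma\le\omega^2,\qquad\frac\Delta{\gamma T}\le\omega^2,\qquad T+n^2\le\frac{8\Delta\sigma^2}{\tau\omega^4}.\tag{6}$$

For the analysis, continue (1) indefinitely and draw $\hat g_t$ at every step. This leaves the law of the output unchanged. For a random sequence, define the norm
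$$[\![Y_t]\!]=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|Y_t\|^2\Big)^{1/2}.$$
All second moments below are finite, because $F$ has linear growth by (3). Put
$$G=\max\{1,[\![F(\theta_t)]\!]\},\qquad S=[\![F(\bar\theta_t)]\!],\qquad X=[\![F(\bar\theta_t)-F(\theta_t)]\!].$$
We must show that $S^2\le1+C\omega^2$, so we may assume $S\ge1$.

**Step 1: reduction to a bound on $X$.** Let $\delta_t=g_t-\hat g_t$ and $e_t=\bar\theta_t-\theta_t$. By (5),
$$\bar\theta_{t+1}-\bar\theta_t=-\gamma(F(\theta_t)+\xi_t),\qquad\xi_t=\hat g_t-F(\theta_t)+\frac1n\sum_{i=1}^n\delta_{t-i}.$$
The $\delta_t$ are martingale differences, and A2 gives $[\![\delta_{t-i}]\!]\lesssim\sigma G$ for $i\ge0$. By orthogonality and (6),
$$[\![e_t]\!]\lesssim\gamma\sqrt n\,\sigma G\le G\tau\omega,\qquad[\![\xi_t]\!]\lesssim G\omega.\tag{7}$$
Apply (4) to $(\bar\theta_t,\bar\theta_{t+1})$ with $r=\gamma$ and sum over $t<T$. This yields
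$$S^2\le1+\frac{2\Delta}{\gamma T}+(X+[\![\xi_t]\!])^2+2\gamma(G+[\![\xi_t]\!])^2\le1+C(X^2+G^2\omega^2).$$
It therefore suffices to prove
$$X\lesssim G\omega.\tag{8}$$
Indeed, (8) and $G\le S+X$ give $G\le2S$ for small $c$. Then $S^2\le1+CS^2\omega^2$, which rearranges to the claim.

From now on, $\omega=\tau^2$.

**Step 2: displacement over a short window.** Let $k=\lceil\tau n\rceil\le n$ and $r=\gamma k\in[\tau^2,2\tau^2]$. We claim that for $0\le i\le k$,
$$[\![\theta_{t+i}-\theta_t]\!]\le6G\tau^2,\qquad[\![F(\theta_{t+i})-F(\theta_t)]\!]\le6G\tau\le G.\tag{9}$$
Suppose that (9) holds for all smaller indices. Then $[\![F(\theta_{t+l})]\!]\le2G$ for $0\le l<i$. Separating drift from noise gives
$$[\![\theta_{t+i}-\theta_t]\!]\le2Gr+2G\gamma\sigma\sqrt n\le6G\tau^2.$$
By (3) and Jensen's inequality, the second norm in (9) is at most $6G\tau^2+2\sqrt{6G}\,\tau\le6G\tau$. This completes the induction.

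In particular, the argument for (7) also gives $[\![e_{t+k}]\!]\lesssim G\tau^3$. Separating drift from noise once more,
$$[\![\theta_{t+k}-\theta_t+rF(\theta_t)]\!]\le6G\tau r+2G\tau^3\lesssim G\tau^3.$$
Also, (3) and (7) give the crude bound $X\lesssim G\tau$. Hence, for each of the four choices $a,a'\in\{\theta,\bar\theta\}$,
$$[\![a'_{t+k}-a_t+rF(a_t)]\!]\lesssim G\tau^3,\qquad[\![a'_{t+k}-a_t]\!]\lesssim G\tau^2.\tag{10}$$

**Step 3: telescoping over four pairs.** Apply (4) to the four pairs $(a_t,a'_{t+k})$, add the inequalities, and average over $t<T$. By the triangle inequality, the four squared differences of $F$ sum to at least $\|F(\bar\theta_t)-F(\theta_t)\|^2$. The values of $V$ telescope. Using (10) and $V\ge0$,
$$\frac{X^2}8\le\frac2T\sum_{t<k}\mathbb E[V(\theta_t)+V(\bar\theta_t)]+r\big(2-S^2-[\![F(\theta_t)]\!]^2\big)+CG^2\tau^4.\tag{11}$$
Since $S\ge1$, we have $[\![F(\theta_t)]\!]\ge1-X$. The inequality $1-y^2\le2(1-y)$ then bounds the middle term by $2rX$.

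For the first term, note that $\|F(\theta_0)\|^2\le2\Delta$, because $J(\cdot;\theta_0)$ is nonnegative and 1-smooth. Together with A1 and (2), this gives
$$V(\theta)\le2\Delta+1+2\|\theta-\theta_0\|^2.$$
For $t<k$ we have $\theta_t-\theta_0=-\gamma\sum_{i=1}^kg_{t-i}$, and $[\![\gamma\sum_{i=1}^kg_{t-i}]\!]\lesssim G\tau^2$. With (7), the first term in (11) is at most
$$C(\Delta+1)k/T+CG^2\tau^4\lesssim G^2\tau^4,$$
where we used $k/T\le2\tau^6/\Delta$ and $\tau^2\le\Delta$.

Therefore $X^2\lesssim\tau^2X+G^2\tau^4$, which proves (8). In the original units the bound reads $\mathbb E\|F(\bar\theta_{\mathsf T})\|^2\le\rho^2(1+C\tau^4)$, and (6) gives $T+n^2\le N$. ∎

## Appendix B. Proof of Theorem 2

We first build a normalized instance with parameters $\sigma>0$ and $\Delta\ge2$, and rescale it in B.6. Let $\kappa,c_0\in(0,1/8]$ be small universal constants, chosen in Lemmas 2 and 3. For any $\tau\in[(\sigma^2\Delta/N)^{1/9},1]$, set
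$$\omega=c_0\Big(\frac{\sigma^2\Delta}{\tau N}\Big)^{1/4},\quad\eta=\frac{\kappa\omega^2}{16},\quad P=\lfloor e^{N^{1/10}}\rfloor+1,\quad M=\Big\lceil\frac{96P}{\eta\tau}\Big\rceil .$$
Theorem 2 uses the smallest allowed $\tau$. The hidden vectors $u=(u_1,\dots,u_M)$ are unit vectors in $\mathbb R^m$, and $m$ is chosen last.

Constants in $O(\cdot)$ do not depend on $\kappa$ or $c_0$. The notation $o(\cdot)$ refers to $N\to\infty$ with $\sigma,\Delta$ fixed, uniformly in $\tau,m,u$ and all points. Since $\omega$ decays at least as fast as $N^{-2/9}$ and $\log M$ has order $N^{1/10}$,
$$\omega\le c_0\tau^2,\qquad\omega/\tau=o(1),\qquad\omega\log^2M=o(1).\tag{12}$$
All functions below are locally Lipschitz, and derivatives in the deployed model are taken almost everywhere.

### B.1 The vector field

Write a point of $\mathbb R\times(\mathbb R^m)^{M+1}$ as
$$p=(p_*,p_0,\dots,p_M)=(\tau s,\ \omega\tau y_0,\dots,\omega\tau y_M).$$
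Here $s$ is the clock, $y_0$ is the input block, and $y_1,\dots,y_M$ are the storage blocks. Let $e_*$ be the unit vector in the clock direction. Gradients are with respect to $p$ unless indicated otherwise.

Define $h(s)=\sqrt{1+s^2}$ and $A(s)=\sqrt{h(s)}\,(1+\log h(s))$. Then $|A'|=O(A/h)$ and $|A''|=O(A/h^2)$. For $j\ge1$ put $s_j=s-j$, $h_j=h(s_j)$ and $A_j=A(s_j)$. Put $h_0=A_0=1$. Uniformly in $s$, with sums over $0\le j\le M$,
$$\sum\big(A_j^{-2}+A_jh_j^{-2}\big)=O(1),\qquad\sum h_j^{-1}=O(\log M),\qquad\sum A_j^2h_j^{-2}=O(\log^3M).\tag{13}$$

Let $\beta(s)=\sqrt{8/3}\,\sin^2(\pi s)$ on $[0,1]$ and $\beta=0$ elsewhere. Let $H(s)=\int_{-\infty}^s\beta^2$, so that $H=1$ on $[1,\infty)$. The input signal is
$$B(s)=\sum_{j=1}^M\beta(s_j)u_j,\qquad b=B+B'.$$
At most one summand is nonzero. Thus $\|B\|\le2$, $\|B'\|\le6$, $\|b\|\le8$, and $b$ is $O(1)$-Lipschitz.

Let $\Pi$ be the projection onto the ball of radius 100 in $\mathbb R^m$. Fix a 1-Lipschitz map $\Phi:\mathbb R^m\to\mathbb R^m$ that equals the identity on the unit ball, satisfies $\|\Phi\|\le2(1+\sigma)$, and has an $O(1/(1+\sigma))$-Lipschitz Jacobian. A smooth radial truncation at scale $1+\sigma$ has these properties. Define
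$$v_0^\circ=-\omega\Pi(y_0),\qquad v_0=v_0^\circ+\omega D\Phi(p_0)^\top b(s),$$
$$v_j=v_j^\circ=\omega\big[A'(s_j)\Pi(y_j/A_j)+A_j\beta(s_j)\Pi(y_0)\big]\qquad(j\ge1).$$
We regard $v$ and $v^\circ$ as vectors with zero clock component. The field $v^\circ$ does not depend on $u$.

Differentiating, and using $\|D\Pi(y)y\|\le100$, gives for all $j\ge0$
$$\|v_j\|,\|v_j^\circ\|=O\Big(\frac{\omega A_j}{h_j}\Big),\quad\|Dv_j\|,\|Dv_j^\circ\|=O\Big(\frac1{\tau h_j}\Big),\quad\|\partial_{p_*}v_j^\circ\|=O\Big(\frac{\omega A_j}{\tau h_j^2}\Big).\tag{14}$$
By (12) and (13), $\|v\|^2$ and $\|v^\circ\|^2$ are $O(\omega^2\log^3M)=o(1)$. We may therefore define the unit vector field
$$\nu=\alpha e_*+v,\qquad\alpha=\sqrt{1-\|v\|^2}.$$
Moreover,
$$\|\nabla\alpha\|\lesssim\sum_j\|v_j\|\,\|Dv_j\|=O(\omega/\tau)=o(1).\tag{15}$$

### B.2 The potential

Let $I_j=y_j/A_j-H(s_j)u_j$, and define
$$W=\sum_{j=1}^M\min\{\|I_j\|,\tfrac12\}+4\|y_0-B(s)\|-\frac s4,\qquad\Psi=\Delta+\kappa\omega^2\tau W .$$

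**Lemma 2.** For small enough $\kappa$ and large $N$, we have $\|\nabla\Psi\|=O(\kappa\omega)$ and
$$2\langle\nabla\Psi,\nu\rangle+\|\nabla\Psi\|^2\le-4\eta .$$

*Proof.* Let a dot denote differentiation along $\dot s=1$, $\dot y_j=v_j/\omega$. Put $\varrho=\|\Pi(y_0)-B\|\le102$.

If $\|y_0\|\le100$, then $D\Phi(p_0)$ is the identity and $\dot y_0-B'=-(y_0-B)$. So $\|y_0-B\|$ has derivative $-\varrho$. If $\|y_0\|>100$, the cosine of the angle between $y_0$ and $y_0-B$ is at least $0.99$. The derivative is then at most $-99+8+6\le-\varrho/2$.

If $\|I_j\|<1/2$, then $\Pi$ fixes $y_j/A_j$, and
$$\dot I_j=\beta(s_j)\Pi(y_0)-\beta(s_j)^2u_j=\beta(s_j)\big(\Pi(y_0)-B\big).$$
This is nonzero for at most one $j$, and its norm is at most $2\varrho$. Consequently,
$$\dot W\le2\varrho-2\varrho-\tfrac14=-\tfrac14 .$$

By (13), $\|\nabla_yW\|^2\le16+\sum A_j^{-2}=O(1)$ and $|\partial_sW|=O(\sum h_j^{-1})=O(\log M)$. Hence $\|\nabla\Psi\|=O(\kappa\omega)$, and
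$$\langle\nabla\Psi,\nu\rangle=\kappa\omega^2\big(\dot W+(\alpha-1)\partial_sW\big)\le\kappa\omega^2\big(-\tfrac14+O(\omega^2\log^4M)\big).$$
The expression in the lemma is thus at most $\kappa\omega^2(-\frac12+o(1)+O(\kappa))\le-\kappa\omega^2/4$. ∎

### B.3 Realizing the field by a smooth function

Let $a$ be an evaluation point in the same space as $p$. Put $\xi=a-p$ and $\mu=\|\xi\|/(1+\|\xi\|)$. On any Euclidean space, let $\operatorname{sat}(x)=x/(1+\|x\|)$. Its Jacobian is symmetric and $O(1)$-Lipschitz, with eigenvalues $(1+\|x\|)^{-1}$ and $(1+\|x\|)^{-2}$. Define
$$q_1(\xi)=\langle e_*,\operatorname{sat}(\xi)\rangle,\qquad q_2(p,\xi)=\sin\Big(\sum_{j=0}^M\big\langle v_j^\circ(p),\ \omega\operatorname{sat}(\xi_j/\omega)\big\rangle\Big),$$
$$\varphi(p,a)=\alpha(p)q_1(a-p)+q_2(p,a-p)+\omega\langle b(s),\Phi(a_0)-\Phi(p_0)\rangle .$$

**Lemma 3.** For small enough $c_0$ and large $N$, the function $\varphi(p,\cdot)$ is $O(1)$-smooth, $|\varphi|\le4\mu$, and $\nabla_a\varphi(p,p)=\nu(p)$. For each fixed $a$ and $\iota\in\{0,1\}$,
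$$\|\iota\nabla\Psi-\nabla_p\varphi\|\le1-2\iota\eta-\mu/4.\tag{16}$$

*Proof.* The function $q_1$ is $O(1)$-smooth and satisfies
$$|q_1|\le\mu,\qquad\|\nabla q_1\|\le1-\mu,\qquad\|\nabla q_1-e_*\|\le2\mu .$$
The argument of the sine is separable across the blocks of $\xi$. Its $j$th term has smoothness $O(\|v_j^\circ\|/\omega)=O(1)$, and its full gradient has norm at most $\|v^\circ\|=o(1)$. Thus $q_2(p,\cdot)$ is $O(1)$-smooth, with gradient $v^\circ$ at zero, and
$$|q_2|\le2\mu,\qquad\|\nabla_\xi q_2\|=o(1),\qquad\|\nabla_\xi q_2-v^\circ\|=O(\mu).$$
Also $\|\Phi(a_0)-\Phi(p_0)\|\le8(1+\sigma)\mu$. These facts prove the first three claims.

For (16), let $\tilde v=\nabla_\xi q_2+v-v^\circ$ and $\tilde\nu=\alpha\nabla q_1+\tilde v$. Let $E$ be the gradient of $q_2(p,\xi)$ in $(p_0,\dots,p_M)$ with $\xi$ held fixed. Then
$$-\nabla_p\varphi=\tilde\nu-E-q_1\nabla\alpha-\Big(\partial_{p_*}q_2+\frac\omega\tau\langle b',\Phi(a_0)-\Phi(p_0)\rangle\Big)e_* ,$$
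where $\partial_{p_*}q_2$ is also taken with $\xi$ fixed. Note that
$$\|\omega\operatorname{sat}(\xi_j/\omega)\|\le\min\{\omega,\|\xi\|\}\le2\mu.$$
So (12)–(15) give
$$-\nabla_p\varphi=\tilde\nu-E+o(\mu).\tag{17}$$

*The main term.* The vector $\tilde v$ is orthogonal to $e_*$, has norm $o(1)$, and satisfies $\|\tilde v-v\|=O(\mu)$. Hence $\|\tilde\nu-\nu\|=O(\mu)$, and
$$\|\tilde\nu\|^2=\alpha^2\|\nabla q_1\|^2+\|\tilde v\|^2+2\alpha\langle\nabla q_1-e_*,\tilde v\rangle\le\alpha^2(1-\mu)+\|v\|^2+o(\mu)=1-\mu+o(\mu).$$

*The term $E$.* For $j\ge1$, only $v_j^\circ$ depends on $p_j$. At any clock value, only $v_0^\circ$ and at most one other block depend on $p_0$. By (14),
$$\|E_j\|=O\Big(\frac{\min\{\omega,\|\xi\|\}}{\tau h_j}\Big).$$
It follows that $\|E\|=O(\omega/\tau)=o(1)$ and
$$\|E\|^2=O(\omega\mu/\tau^2)=O(c_0\mu).$$
Since $E$ has no clock component, (13) and (14) give
$$|\langle E,\tilde\nu\rangle|\le\sum_j\|E_j\|\|v_j\|+O(\mu\|E\|)=O(\mu\omega/\tau)=o(\mu).$$
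By Lemma 2, $\langle E,\nabla\Psi\rangle$ and $\langle\nabla\Psi,\tilde\nu-\nu\rangle$ are also $o(\mu)$.

Combining these estimates with (17) and Lemma 2,
$$\|\iota\nabla\Psi-\nabla_p\varphi\|^2\le1-\mu+O(c_0\mu)+o(\mu)-4\iota\eta\le1-\mu/2-4\iota\eta .$$
Finally, use $\sqrt{1-x}\le1-x/2$. ∎

We now truncate the potential from below. Let $K(0)=0$ and $K'(x)=\min\{1,\max\{0,x\}\}$, so that $K\ge0$. Define
$$\lambda=1-2\eta(1-K'(\Psi)),\qquad f(a;p)=K(\Psi(p))-\lambda(p)\varphi(p,a).$$
Writing $K'$ for $K'(\Psi)$, we have
$$\nabla_pf=K'\,(\nabla\Psi-\nabla_p\varphi)-(1-K')(1-2\eta)\nabla_p\varphi-\varphi\nabla\lambda .$$
The last term is $o(\mu)$, since $\|\nabla\lambda\|\le2\eta\|\nabla\Psi\|$. By (16), the total norm is at most $1-2\eta-\mu/8+o(\mu)$. Therefore
$$f(a;\cdot)\text{ is }(1-2\eta)\text{-Lipschitz for every }a.\tag{18}$$

### B.4 The performative instance

There are only $M$ storage blocks, so we must also handle models with $s>M$. For this we use a published hard function.

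**Fact** [Carmon et al., 2020, §5, Lemmas 5 and 6]. For every $P$ there are a dimension $d'$ and a random $O(1)$-smooth function $g_U:\mathbb R^{d'}\to[-12P,12P]$ with the following property. Suppose that a randomized algorithm chooses $P$ points sequentially, using values and gradients of $g_U$ at the earlier points. Then, with probability at least $7/8$, the gradient of $g_U(w)+\|w\|^2/10$ has norm greater than $1/2$ at all $P$ points.

Here $g_U+\|\cdot\|^2/10$ is their function $\hat f_{P;U}$. The range bound holds because $g_U$ is a sum of $P$ terms, each of magnitude at most $e\sqrt{2\pi e}<12$.

Let $\zeta_1,\zeta_2,\zeta_3$ be uniform on $[-\eta^2,\eta^2]$. Let $\zeta_4$ be an $\mathcal N(0,\sigma^2\mathrm{Id}_m/m)$ vector, replaced by zero when its norm exceeds $2\sigma$. These four variables are independent and centered.

A model is a pair $\theta=(p,w)$. Let $\mathcal D(\theta)$ be the law of $z=(p,\Lambda\zeta)$, where $\Lambda$ is a large constant. The sample space consists of all such pairs with $|\zeta_1|,|\zeta_2|,|\zeta_3|\le\eta^2$ and $\|\zeta_4\|\le2\sigma$. The loss is
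$$\begin{aligned}\ell\big((a,w);(p,\Lambda\zeta)\big)={}&f(a;p)+\zeta_1-\zeta_2q_1(a-p)-\zeta_3q_2(p,a-p)-\langle\zeta_4,\Phi(a_0)\rangle\\&+2K'(s/M)\big(g_U(w)+12P\big)+\|w\|^2/5,\end{aligned}\tag{19}$$
where $s$ is the clock of $p$. We verify the assumptions, with a universal constant $C_1\ge1$.

- **A1.** Every sample loss is $C_1$-smooth and at least $-C_1(1+\sigma^2)$. At the origin $W=0$, so $V(0)=K(\Delta)\le\Delta$.
- **A2.** The gradient noise is centered, with variance at most $\sigma^2+2\eta^4\le2\sigma^2$.
- **W.** Coupling with the same $\zeta$ gives $\epsilon=1$. By (18), the Lipschitz constant of the loss in $p$ is at most
$$1-2\eta+O(\eta^2)+\frac{48P}{M\tau}\le1-\tfrac54\eta.$$
The loss is $O(1+\sigma)$-Lipschitz in $\zeta$. For large $\Lambda$ it is therefore $(1-\eta)$-Lipschitz in $z$. Thus W holds with $\rho=1-\eta$.

The mean field is
$$F(p,w)=\big(-\lambda\nu,\ \ 2K'(s/M)\nabla g_U(w)+2w/5\big).\tag{20}$$
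In particular, $\|F\|\ge1-2\eta$ everywhere, and $\|F\|\ge1$ wherever $\Psi\ge1$.

### B.5 The information bound

Draw $u_1,\dots,u_M$ independently and uniformly from the unit sphere, independently of $U$. Put $k=\Delta/(2\kappa\omega^2\tau)$, which exceeds 2 for large $N$. Say that a model *recovers* $u_j$ if $\|y_j/A_j-u_j\|<1/2$.

**Lemma 4.** A model with $s\le M$ and $\Psi<1$ recovers at least $k$ vectors.

*Proof.* Since $\Delta\ge2$, the inequality $\Psi<1$ gives $W<-k$. As $W\ge-s/4$, we have $s>0$. At least $s-2$ indices $j\in\{1,\dots,M\}$ satisfy $j\le s-1$, and for these $H(s_j)=1$. If $k'$ vectors are recovered, then
$$W\ge\frac{s-2-k'}2-\frac s4\ge-1-\frac{k'}2.$$
Thus $k'\ge2k-2\ge k$. ∎

**Lemma 5.** For large enough $m$, the output of every $N$-sample algorithm recovers at least $k$ vectors with probability at most $1/8$.

*Proof.* We use the standard mutual information method for adaptive optimization; see Raginsky and Rakhlin [2011]. Reveal $U$ to the algorithm. Also replace $\zeta_4$ by the untruncated Gaussian in (19). This changes the law of the experiment by at most $N$ times the truncation probability, which tends to zero as $m\to\infty$.

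The functions $q_1,q_2,\Phi$ do not depend on $u$. Given $U$ and the deployed $p$, the entire function (19) is therefore determined by
$$Y_1=K(\Psi)+\lambda\omega\langle b,\Phi(p_0)\rangle+\zeta_1,\quad Y_2=\lambda\alpha+\zeta_2,\quad Y_3=\lambda+\zeta_3,\quad Y_4=\lambda\omega b+\zeta_4 .$$
Reveal $Y=(Y_1,\dots,Y_4)$ whenever a sample is drawn. Evaluations then carry no further information.

Condition on $U$, the algorithm's random seed and the earlier observations. This fixes $p$. Since the noises are independent, the conditional mutual information between $u$ and $Y$ is at most $\sum_i(\mathsf h(Y_i)-\mathsf h(\zeta_i))$, where $\mathsf h$ is differential entropy under this conditioning.

As $\|\lambda\omega b\|\le8\omega$, the Gaussian maximum entropy bound shows that the term $i=4$ is at most
$$\frac m2\log\Big(1+\frac{64\omega^2}{\sigma^2}\Big)\le\frac{32m\omega^2}{\sigma^2}.$$
For fixed $p$, changing $u$ changes $W$ by at most $M/2+16$. So $Y_1,Y_2,Y_3$ lie in intervals whose lengths are bounded independently of $m$ and $p$. Their three terms total at most a number $C_N$ that does not depend on $m$. The chain rule gives
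$$I(u;\hat\theta)\le N\big(32m\omega^2/\sigma^2+C_N\big).$$

A ball of radius $1/2$ meets the unit sphere inside a cap $\{x:\langle x,x_0\rangle\ge\sqrt3/2\}$ with $\|x_0\|=1$. Such a cap has measure at most $e^{-3m/8}$. A fixed model therefore recovers at least $k$ vectors with probability at most $2^Me^{-3mk/8}$, which is at most $e^{-mk/4}$ for large $m$.

By Fano's inequality, the output does so with probability at most $(I(u;\hat\theta)+\log2)/(mk/4)$. As $m\to\infty$, our bound on this ratio tends to
$$\frac{128N\omega^2}{\sigma^2k}=\frac{256\kappa N\omega^4\tau}{\sigma^2\Delta}=256\kappa c_0^4<\frac18 .$$
All estimates are uniform over algorithms. ∎

### B.6 Conclusion of the proof

Condition on $u$ and the noise. Each evaluation of (19) can then be simulated with one value and gradient query to $g_U$. Counting the output, there are at most $P$ query points. By the Fact and (20), the probability that $\hat\theta$ has $s>M$ and $\|F(\hat\theta)\|<1$ is at most $1/8$. By Lemmas 4 and 5, the probability that it has $s\le M$ and $\|F(\hat\theta)\|<1$ is also at most $1/8$.

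Since $\|F\|\ge1-2\eta$ everywhere, we obtain $\mathbb E\|F(\hat\theta)\|\ge1-\eta/2$. Hence
$$\mathbb E\|F(\hat\theta)\|^2\ge1-\eta\ge(1-\eta)^2(1+\eta).\tag{21}$$
This holds on average over $(u,U)$, and so for some fixed choice of them.

It remains to rescale. Given target parameters $L,\Delta,\sigma_0,\rho$, use the construction with normalized parameters
$$\bar\sigma^2=\frac{\sigma_0^2}{8\rho^2},\qquad\bar\Delta=\frac{L\Delta}{8C_1\rho^2}.$$
Let $\vartheta=\rho/(1-\eta)\le2\rho$ and $l=C_1\vartheta/L$. Replace the loss by $\vartheta l\,\ell(x/l;z)$ and the distribution map by $\mathcal D(\theta/l)$.

The new instance is $L$-smooth, has $L_0\epsilon=\rho$, and has variance at most $2\vartheta^2\bar\sigma^2\le\sigma_0^2$. Its initial gap is at most
$$\frac{4C_1\rho^2}L\big(\bar\Delta+C_1(1+\bar\sigma^2)\big)\le\Delta,$$
by the hypothesis $L\Delta\ge C(\rho^2+\sigma_0^2)$. The same hypothesis ensures $\bar\Delta\ge2$. The mean field is multiplied by $\vartheta$, so (21) becomes
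$$\mathbb E\|F(\hat\theta)\|^2\ge\rho^2(1+\eta)\ge\rho^2+c\sqrt{\frac{L\Delta\sigma_0^2}{\tau N}}.\tag{22}$$
Taking $\tau=(\bar\sigma^2\bar\Delta/N)^{1/9}$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3

*Upper bound.* Use Appendix A with $\tau=L/L_F$ and, in normalized units, $\omega=(8\Delta\sigma^2/(\tau N))^{1/4}$. The hypotheses give the required bound on $\tau$, and $\omega\le\tau^2$ for large $N$. By (6), the scheme uses at most $N$ samples.

The normalized mean field is $(1/\tau)$-Lipschitz, so (7) directly gives $X\le[\![e_t]\!]/\tau\lesssim G\omega$. This is (8), and Step 1 yields $S^2\le1+C\omega^2$. In the original units, the excess is at most $C\sqrt{L_F\Delta\sigma_0^2/N}$.

*Lower bound.* We check that the mean field (20) is $O(1/\tau)$-Lipschitz. By (14), $\|Dv\|^2\le\sum_j\|Dv_j\|^2=O(\tau^{-2})$, while $\nabla\alpha$ and $\nabla\lambda$ are $o(1)$. The second component of (20) is $O(1)$-Lipschitz in $w$. Since $g_U$ is $O(1)$-smooth with range $O(P)$, we have $\|\nabla g_U\|=O(\sqrt P)$. The derivative of that component in $p$ is thus $O(\sqrt P/(M\tau))=o(1)$.

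After rescaling, $F$ is $(C_2L/\tau)$-Lipschitz for a universal constant $C_2$. Choose $\tau=C_2L/L_F\le1$, which lies in the range allowed in Appendix B for large $N$. Then (22) is the claimed lower bound. ∎
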